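\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{times}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Sc}{{\bar S}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sep}{sep}

\title{Separation Rank Characterizes Shallow Sum-Product Networks:\\ A Polynomial Inverse Theorem and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
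We study which functions of $n$ independent inputs can be approximated by a small shallow sum-product network, that is, by a tensor of low CP rank. Depth separations for these networks are proved by splitting the inputs in two and showing that the resulting matrix is far from low rank. We show that this is the only obstruction, up to a quasi-polynomial factor. If the average distance of $f$ from rank $R$ across a \emph{random} split is $\eps_0$, then $f$ is within $\eps_0+\eps$ of a shallow network of size and total weight $(nq)^{O(\log(R/\eps))}$, where $q$ is the number of features per input. Hence deep and recurrent sum-product networks lose their exponential advantage over shallow ones when the inputs are given in random order. The quantity $\eps_0$ can be estimated with a number of queries independent of $n$ and $q$.

The main ingredient is an inverse theorem with polynomial, dimension-free bounds. If exchanging a random subset of coordinates between two copies of $f$ preserves correlation $\delta$, then $f$ has squared norm at least $\delta^5/8$ on functions of degree $O(\log(1/\delta))$ relative to a single product function. The bounds previously known for this statement were exponential in $1/\delta$. The same argument shows that a unit tensor of rank $R$ is $\eps$-close to a tensor of nuclear norm $R^{O(\log(R/\eps))}$, regardless of its order.

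We also give lower bounds. The degree in the inverse theorem is optimal up to a constant factor, and so is the exponent in the network size whenever $R$ is at most polynomial in $1/\eps$.
\end{abstract}

\section{Introduction}

Sum-product networks, also studied as convolutional arithmetic circuits and as tensor networks, are one of the few models in which the benefit of depth is well understood. A shallow network is a weighted sum of products of univariate functions. Deep and recurrent networks of polynomial size compute functions for which any shallow network needs exponentially many units~\cite{DB11,CSS16,KNO18}.

The standard proof of such a separation fixes a split of the inputs into two sets and views the target as a matrix. Each unit of a shallow network has rank one, so the rank of this matrix, called the \emph{separation rank}~\cite{CS17}, is a lower bound on the number of units. The tail of its singular values bounds the approximation error in the same way.

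Does this argument detect every function that is hard for shallow networks? For networks arranged along a tree the corresponding question has a positive answer. Low rank across the splits of the tree is both necessary and sufficient, and a good network is found by repeated singular value decomposition~\cite{Gra10,Ose11,ADRC23}. To our knowledge no such converse was known for shallow networks. There are two difficulties. The first is that a recursive decomposition pays a factor of the rank at each of about $n$ splits, and so gives exponential size. The second is that a function that is only \emph{close} to low rank has a different approximant for each split, and these need not have anything in common.

In this paper we prove the converse with a quasi-polynomial loss, and show that a loss of this kind cannot be avoided. It is enough for the function to be close to low rank across a random split. The network we obtain has bounded weights, and its error exceeds the error across the split by only an additive $\eps$.

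\subsection{Results}\label{sec:results}

The input $x=(x_1,\dots,x_n)$ is drawn from a product distribution $\mu_1\times\cdots\times\mu_n$. Input $i$ has a feature space $H_i\subseteq L^2(\mu_i)$ of complex-valued functions, of dimension at most $q$. Targets lie in $H=H_1\otimes\cdots\otimes H_n$, and $\|\cdot\|$ is the $L^2$ norm. For example, if each $x_i$ takes $q$ values, $H$ can be the space of all functions. Logarithms are base $2$, and $C$ denotes an absolute constant that may change from line to line.

A \emph{product unit} is a function $\phi(x)=\prod_i\phi_i(x_i)$ with $\phi_i\in H_i$ and $\|\phi_i\|=1$. A \emph{shallow network} is a sum
\begin{equation}\label{eq:net}
    h=\sum_{j=1}^k c_j\phi^{(j)}
\end{equation}
of product units. Its \emph{size} is $k$ and its \emph{weight} is $\sum_j|c_j|$. We write $\err_k(f)$ for the infimum of $\|f-h\|$ over networks of size $k$, with no bound on the weight.

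\begin{definition}
A \emph{cut} is a set $S\subseteq[n]$, with complement $\Sc$. A function has \emph{rank at most $R$ across $S$} if it can be written as $\sum_{j=1}^R a_j(x_S)b_j(x_\Sc)$. Let $d_R(f,S)$ be the distance from $f$ to the set of such functions, and let
\[
    \sep_R(f)=\E_S\, d_R(f,S),
\]
where $S$ is a uniformly random subset of $[n]$.
\end{definition}

A network of size $R$ has rank at most $R$ across every cut. The usual lower bound is therefore $\err_R(f)\ge\sep_R(f)$.

\paragraph{Approximation guarantees.}
Our first theorem is the reverse inequality.

\begin{theorem}\label{thm:main}
Let $f\in H$ with $\|f\|\le1$, let $R\ge1$ and $0<\eps<1$. There is a shallow network $h$ of size and weight at most $(2nq)^{C\log(2R/\eps)}$ such that
\[
    \|f-h\|\le\sep_R(f)+\eps .
\]
More generally, suppose that $d_R(f,S)$ has average at most $\eps_0$ over some family containing at least a fraction $p$ of all cuts. Then error $\eps_0+\eps$ is achieved with size and weight at most $(2nq)^{C\log(2R/(\eps p))}$.
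\end{theorem}

The theorem says that the advantage of depth in this model depends on the order of the inputs. Fix an ordering $\pi$ of $[n]$. A \emph{recurrent network} (tensor train) of width $R$ computes a product $B_1(x_{\pi(1)})\cdots B_n(x_{\pi(n)})$ of matrices with at most $R$ rows and columns, where $B_1$ is a row and $B_n$ is a column. A \emph{deep network} (hierarchical Tucker format) of width $R$ places the inputs, in the order $\pi$, at the leaves of a balanced binary tree. Each internal node computes at most $R$ bilinear forms in the outputs of its children, each leaf outputs at most $R$ features, and the root has one output.

\begin{corollary}\label{cor:order}
Let $\|f\|\le1$. Suppose that for a fraction $p$ of the $n!$ orderings, $f$ is within $\eps_0$ of a recurrent network of width $R$. Then $f$ is within $\eps_0+\eps$ of a shallow network of size and weight $(2nq)^{C\log(2R/(\eps p))}$. The same holds for deep networks, with $p/(n+1)$ in place of $p$ in the bound.
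\end{corollary}

In particular, there is no exponential depth separation for permutation-invariant targets with identically distributed inputs.

When the rank is exactly bounded across all cuts, the dependence on $n$ and $q$ disappears. This case includes every shallow network of size $R$, however large its weight, and every limit of such networks.

\begin{theorem}\label{thm:exact}
Let $\|f\|=1$, and suppose $f$ has rank at most $R$ across every cut. For every $0<\eps<1$, $f$ is within $\eps$ of a shallow network of size and weight at most $(2R)^{C\log(2R/\eps)}$. In particular, some product unit $\phi$ has $|\ip{\phi}{f}|\ge(2R)^{-C\log(2R)}$.
\end{theorem}

For real targets and real features, the size bounds above also hold for real networks, after multiplying by $n+1$. Indeed, the value of $\prod_i(a_i+tb_i)$ at $t=\sqrt{-1}$ is a linear combination of its values at $n+1$ real points. The weight bounds do need complex units. The real part of $(e_1+\sqrt{-1}\,e_2)^{\otimes n}$ has rank at most $2$ across every cut and norm $2^{(n-1)/2}$, while its inner product with any real product unit is at most $1$.

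\paragraph{An inverse theorem.}
Theorem~\ref{thm:main} rests on a statement about functions that have only a small low-rank component. For independent inputs $x,y$ and a uniformly random cut $S$, define
\begin{equation}\label{eq:Q}
    Q(f)=\E\left[f(x)\,f(y)\,\overline{f(x_S,y_\Sc)}\;\overline{f(y_S,x_\Sc)}\right].
\end{equation}
This is the expected sum of the fourth powers of the singular values of $f$ across $S$. It is the acceptance probability of the product test~\cite{HM13}, and the fourth power of the swap norm of~\cite{BKLM24}.

\begin{definition}
Let $\phi$ be a product unit. A function has \emph{degree at most $m$ relative to $\phi$} if it is a sum of terms $g_T(x_T)\prod_{i\notin T}\phi_i(x_i)$ with $|T|\le m$ and $g_T\in\bigotimes_{i\in T}H_i$. We write $P^\phi_{\le m}$ for the orthogonal projection onto these functions.
\end{definition}

For $\phi\equiv1$ this is the usual notion of degree on a product space.

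\begin{theorem}\label{thm:inverse}
Let $\|f\|\le1$ and $Q(f)\ge\delta>0$. There are a product unit $\phi$ and an integer $m\le110\log(2/\delta)$ such that
\[
    \|P^\phi_{\le m}f\|^2\ge\delta^5/8 .
\]
\end{theorem}

Conversely, $Q(f)\ge4^{-m}\|P^\phi_{\le m}f\|^4$ for all $\phi$ and $m$ (Proposition~\ref{prop:easy}), so the theorem characterizes $Q$ up to a polynomial. For bounded functions the conclusion can be put in the form used in~\cite{BKLM24}.

\begin{corollary}\label{cor:bounded}
Let $f$ be a function on a product of finite probability spaces, with $|f|\le1$ and $Q(f)\ge\delta>0$. There are a product unit $\phi$ with $|\phi_i|\equiv1$ for all $i$, and a function $L$ of ordinary degree at most $C\log(2/\delta)$ with $\|L\|=1$, such that $|\ip{L\phi}{f}|\ge(\delta/2)^C$.
\end{corollary}

\paragraph{Estimating the error.}
Unlike $\err_k(f)$, the quantity $\sep_R(f)$ is easy to measure. We can therefore bracket the error of the best shallow network without finding one.

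\begin{theorem}\label{thm:estimate}
Let $f\in H$ with $|f|\le1$. Given samples from the $\mu_i$, there is an algorithm that makes $O(R^2/\eps^{10})$ nonadaptive queries to $f$ and outputs a number $\tau$ that, with probability at least $2/3$, satisfies
\[
    \err_k(f)-2\eps\le\tau\le\err_R(f)+\eps,\qquad k=\left\lceil(2nq)^{C\log(2R/\eps)}\right\rceil.
\]
\end{theorem}

\paragraph{Lower bounds.}
Theorems~\ref{thm:main} and~\ref{thm:exact} are false with polynomial bounds.

\begin{theorem}\label{thm:lower}
Let $m,t\ge1$ be integers, and suppose each $H_i$ has dimension exactly $q\ge2$.
\begin{enumerate}
\item[(1)] For $n=2mt$ and $\eps=4^{-m-1}$, there is $f$ with $\|f\|=1$ such that every shallow network with error at most $\sep_1(f)+\eps$ has size at least $\frac14\left(\frac{nq}{16m}\right)^m$, whatever its weight.
\item[(2)] The same $f$ has $Q(f)\ge16^{-m}$, while $\max_\phi\|P^\phi_{\le m-1}f\|\to0$ as $q\to\infty$.
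\item[(3)] For $q=n$ and $R=2^n$, there is $f$ with $\|f\|=1$ and rank at most $R$ across every cut, such that every shallow network with error at most $1/2$ has weight $R^{\Omega(\log\log R)}$.
\end{enumerate}
\end{theorem}

For $nq\ge(16m)^2$, the bound in (1) is $(nq)^{\Omega(\log(1/\eps))}$. This matches Theorem~\ref{thm:main} whenever $R\le\mathrm{poly}(1/\eps)$. Part (2) shows that the degree in Theorem~\ref{thm:inverse} has the right order.

\subsection{Approach and techniques}

We treat averaging over cuts as an operator on two copies of $f$. Let $X_i$ exchange the $i$th inputs of the two copies. These operators commute and have eigenvalues $\pm1$. Let $A$ count the coordinates with eigenvalue $-1$. Averages over random cuts are functions of $A$, so they act by explicit scalars on its eigenspaces. In particular, $Q(f)$ is the mass of $f\otimes f$ on the eigenspace $A=0$.

If \emph{all} of the mass of $\psi\otimes\psi$ lies at small values of $A$, then $\psi$ is close to a function of low degree relative to a product unit. Our hypothesis gives only a $\delta$ fraction of the mass. To close this gap, we contract $f$ against random vectors on the coordinates outside $S$, and weight the resulting function $\psi$ of $x_S$ by the fourth power of its norm. On two copies, averaged over $S$, this multiplies the eigenspace $A=a$ by $2^{-a}$.

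The proof has three steps:
\begin{enumerate}
\item Show that all but a polynomially small weight of the contractions $\psi$ are close to functions of logarithmic degree, each relative to its own product unit (Lemmas~\ref{lem:moment} and~\ref{lem:concentration}).
\item Take independent contractions $\psi$ on $S$ and $\chi$ on $\Sc$, and show that $\psi\otimes\chi$ correlates with $f$ (Lemma~\ref{lem:glue}). The average squared correlation is a positive quadratic form on three copies, so we never have to make the product units of different cuts agree.
\item Apply the resulting inverse theorem to the residual of the best network of bounded weight (Lemma~\ref{lem:dual} and the proof of Theorem~\ref{thm:main}).
\end{enumerate}

\subsection{Related work}

The rank method goes back to Nisan~\cite{Nis91}, and random cuts were used by Raz~\cite{Raz09} for multilinear formulas. Its use for sum-product networks was developed in~\cite{MM14,CSS16,CS17,KNO18}. Alexander et al.~\cite{ADRC23} give a necessary and sufficient condition, in terms of the cuts of a fixed tree, for a locally connected network to fit a distribution. Theorem~\ref{thm:main} gives a condition of this kind for shallow networks. For networks of ridge units, which we do not treat, Venturi et al.~\cite{VJOB22} study which functions one hidden layer can approximate, and Vardi and Shamir~\cite{VS20} show that large weights can be removed at the cost of extra depth.

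The work closest to Theorem~\ref{thm:inverse} is that of Bhangale, Khot, Liu and Minzer~\cite{BKLM24}. They introduce the swap norm in order to study three-wise correlations, and show that a bounded function with large swap norm correlates with a low-degree function times a product function. The form of our conclusion is theirs. Their argument passes through random restrictions, and gives degree $\exp(\delta^{-O(1)})$ and correlation $\exp(-\delta^{-O(1)})$. We obtain degree $O(\log(1/\delta))$ and correlation $\delta^{O(1)}$, with no dependence on the alphabets. These bounds are what make Theorem~\ref{thm:main} quasi-polynomial. Harrow and Montanaro~\cite{HM13} and Soleimanifar and Wright~\cite{SW22} relate $Q$ to the overlap with a single product state. Dimension-free results of that type require $Q>1/2$, since a maximally entangled pair has $Q>1/2$ and arbitrarily small overlap.

A tensor may have no best low-rank approximation, and weights then diverge along any minimizing sequence~\cite{dSL08}. General bounds on the nuclear norm and related norms of a rank-$R$ tensor of order $n$ grow as $R^{\Theta(n)}$; see, for example,~\cite{GPY19}. For rank two, Eisenmann and Uschmajew~\cite{EU23} bound the overlap with a rank-one tensor independently of the order. Theorem~\ref{thm:exact} gives an order-independent bound for every rank, over $\bbC$.

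Several of our tools are borrowed. Reweighting by random linear forms to approach rank one is used by Barak, Kothari and Steurer~\cite{BKS17}. Vectors that agree with a product vector outside a few coordinates appear in Renner's exponential de Finetti theorem~\cite{Ren07}, which assumes permutation symmetry. We also use color coding~\cite{AYZ95}, Maurey's sampling argument~\cite{Pis81,Bar93}, and sampling of rows and columns to estimate singular values~\cite{FKV04}. The example in Theorem~\ref{thm:lower}~(3) is the determinant, whose nuclear norm was computed by Derksen~\cite{Der16}.

\section{Cuts and Swaps}\label{sec:prelim}

Inner products are conjugate-linear in the first argument, and $\proj{v}$ is the operator $w\mapsto\ip{v}{w}v$. We write $H_S=\bigotimes_{i\in S}H_i$, with $H_\emptyset=\bbC$. An operator on some of the factors of a tensor product is extended by the identity on the others. We use repeatedly that $0\preceq Y_i\preceq Z_i$ for all $i$ implies $\bigotimes Y_i\preceq\bigotimes Z_i$.

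Across a cut $S$, a vector $f\in H$ has a singular value decomposition
\begin{equation}\label{eq:svd}
    f=\sum_j s_j\,a_j\otimes b_j,\qquad s_1\ge s_2\ge\cdots>0,
\end{equation}
with orthonormal $a_j\in H_S$ and $b_j\in H_\Sc$. We have $d_R(f,S)^2=\sum_{j>R}s_j^2$. The \emph{marginal} of $f$ on $S$ is the partial trace $\rho_S(f)=\tr_\Sc\proj{f}=\sum_js_j^2\proj{a_j}$. Note that $\tr\rho_S(f)^2=\tr\rho_\Sc(f)^2$.

On $H\otimes H$, let $X_i$ exchange the two copies of $H_i$, and set
\[
    X_T=\prod_{i\in T}X_i,\qquad
    \Pi_i=\frac{1+X_i}{2},\qquad
    \Pi_S=\prod_{i\in S}\Pi_i=\E_{T\subseteq S}X_T,\qquad
    A_S=\sum_{i\in S}(1-\Pi_i).
\]
Here $T$ is a uniform subset of $S$. The $\Pi_i$ are commuting orthogonal projections. Contracting the second copy against $f$ gives
\begin{equation}\label{eq:swap}
    (1\otimes\langle f|)\,X_T(g\otimes f)=\rho_T(f)\,g,
    \qquad\text{so}\qquad
    \ip{g\otimes f}{X_T(g\otimes f)}=\tr\rho_T(g)\rho_T(f),
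\end{equation}
as one checks by expanding $f$ across $T$. Comparing with Eq.~\eqref{eq:Q},
\begin{equation}\label{eq:Qop}
    Q(f)=\E_S\tr\rho_S(f)^2=\|\Pi_{[n]}(f\otimes f)\|^2 .
\end{equation}

For a product unit $\phi$, let $n_i=1-\proj{\phi_i}$ and $N_\phi=\sum_in_i$. Let $P^\phi_j$ be the projection onto the eigenspace $N_\phi=j$, so that $P^\phi_{\le m}=\sum_{j\le m}P^\phi_j$. We call coordinate $i$ \emph{active} on the range of $n_i$. With $\phi_S=\bigotimes_{i\in S}\phi_i$,
\begin{equation}\label{eq:noise}
    2^{-N_\phi}=\prod_i\frac{1+\proj{\phi_i}}{2}=\E_S\proj{\phi_S}.
\end{equation}

\begin{proposition}\label{prop:easy}
For all $f$, $\phi$ and $m$, we have $Q(f)\ge\ip{f}{2^{-N_\phi}f}^2\ge4^{-m}\|P^\phi_{\le m}f\|^4$.
\end{proposition}
\begin{proof}
We have $\tr\rho_S(f)^2\ge\ip{\phi_S}{\rho_S(f)\phi_S}^2$. Average over $S$, and apply Jensen's inequality and Eq.~\eqref{eq:noise}.
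\end{proof}

\subsection{Networks of bounded weight}

Let $\|h\|_*$ be the least weight of a shallow network equal to $h$ (the nuclear norm). Let $\|g\|_\sigma=\max_\phi|\ip{g}{\phi}|$, the maximum being over product units. Then $|\ip{g}{h}|\le\|g\|_\sigma\|h\|_*$.

\begin{lemma}\label{lem:layers}
Let $\|\xi\|\le1$ and let $\phi$ be a product unit. Then $\|P^\phi_{\le m}\xi\|_*\le2(e^3r)^{m/2}$ with $r=nq$. The same bound holds for any $r\ge1$ such that $\xi$ has rank at most $r$ across every cut.
\end{lemma}
\begin{proof}
It suffices to show $\|P^\phi_j\xi\|_*\le(e^3r)^{j/2}$ for each $j$. This is clear for $j=0$. For $j\ge1$, choose a uniformly random coloring $c:[n]\to[j]$. Let $P_{c,a}$ be the projection, acting on the coordinates of color $a$, onto the vectors in which exactly one of these coordinates is active. Let $P_c=\prod_aP_{c,a}$. A set of $j$ coordinates receives all $j$ colors with probability $j!/j^j\ge e^{-j}$, so $P^\phi_j=(j^j/j!)\E_cP_c$.

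Fix $c$. Let $E_a$ be the image under $P_{c,a}$ of the range of $\rho_{c^{-1}(a)}(\xi)$. Then $P_c\xi\in E_1\otimes\cdots\otimes E_j$, and $\dim E_a\le r$ in both cases of the lemma. Expanding in orthonormal bases, $P_c\xi$ is a combination of at most $r^j$ orthonormal vectors $w_1\otimes\cdots\otimes w_j$, with coefficients of $\ell_1$ norm at most $r^{j/2}$.

Each $w_a$ has the form $\sum_iv_i\otimes\bigotimes_{l\ne i}\phi_l$, where $i$ and $l$ range over the coordinates of color $a$, $v_i\perp\phi_i$, and $\sum_i\|v_i\|^2=1$. For $z$ uniform on the unit circle,
\[
    w_a=\E_z\,z^{-1}\bigotimes_i(\phi_i+zv_i),
    \qquad\text{so}\qquad
    \|w_a\|_*\le\prod_i(1+\|v_i\|^2)^{1/2}\le e^{1/2}.
\]
Altogether $\|P^\phi_j\xi\|_*\le e^j\,r^{j/2}\,e^{j/2}$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\|f\|\le1$ and $W\ge1$. Suppose that every $g$ with $\|g\|=1$ and $\|g\|_\sigma\le1/W$ satisfies $|\ip{g}{f}|\le\eta$. Then for every $\eps>0$, $f$ is within $\eta+\eps$ of a shallow network of weight at most $W$ and size $\lceil W^2/\eps^2\rceil$.
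\end{lemma}
\begin{proof}
Let $K$ be the convex hull of the vectors $W\phi$, and let $h$ be the point of this compact set nearest to $f$. We claim $\|f-h\|\le\eta$. If $h\ne f$, put $g=(f-h)/\|f-h\|$. Then $h$ maximizes $\mathrm{Re}\ip{g}{\cdot}$ over $K$, so $\mathrm{Re}\ip{g}{h}=W\|g\|_\sigma$ and
\[
    0<\|f-h\|=\mathrm{Re}\ip{g}{f}-W\|g\|_\sigma .
\]
Hence $\|g\|_\sigma\le1/W$, and $\|f-h\|\le|\ip{g}{f}|\le\eta$. Finally, $h$ is the mean of a random vector $W\phi$. The average of $k$ independent copies has expected squared distance at most $W^2/k$ from $h$.
\end{proof}

\section{Analysis of Random Contractions}\label{sec:analysis}

Fix $f\in H$ with $\|f\|=1$, and a cut $S$. For $i\in\Sc$, let $y_i$ be independent complex Gaussian vectors in $H_i$ with $\E\proj{y_i}=1$. Let $y=\bigotimes_{i\in\Sc}y_i$, and let
\[
    f_y=(1\otimes\langle y|)f\in H_S
\]
be the contraction of $f$ against $y$. Define a finite measure $\nu_S$ on the unit sphere of $H_S$ by
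\[
    \int G(\psi)\,d\nu_S(\psi)=2^{-|\Sc|}\,\E_y\left[\|f_y\|^4\,G\!\left(f_y/\|f_y\|\right)\right],
\]
where outcomes with $f_y=0$ contribute zero. By Wick's formula, $\E\proj{y_i\otimes y_i}=1+X_i=2\Pi_i$. So for every operator $Y$ on $H_S\otimes H_S$,
\begin{equation}\label{eq:nu}
    \int\ip{\psi\otimes\psi}{Y(\psi\otimes\psi)}\,d\nu_S(\psi)
    =\ip{f\otimes f}{Y\,\Pi_\Sc(f\otimes f)} .
\end{equation}
Taking $Y=1$ shows that $\nu_S$ has total mass at most $1$. Set $\sigma_S=\int\proj{\psi}\,d\nu_S(\psi)$, and for $g\in H$ define
\begin{equation}\label{eq:Gamma}
    \Gamma_f(g)=\E_S\ip{g}{(\sigma_S\otimes\sigma_\Sc)g}
    =\E_S\iint|\ip{g}{\psi\otimes\chi}|^2\,d\nu_S(\psi)\,d\nu_\Sc(\chi).
\end{equation}
All of our approximation results follow from the next lemma, which is proved in Section~\ref{sec:main-lemma}.

\begin{lemma}\label{lem:main}
Let $\|f\|=\|g\|=1$.
\begin{enumerate}
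\item[(1)] Suppose $\Gamma_f(g)\ge\gamma>0$, and let $m=\lceil22\log(8/\gamma)\rceil$. There are a product unit $\phi$ and a vector $\xi$ with $\|\xi\|=1$ such that $|\ip{g}{P^\phi_{\le m}\xi}|^2\ge\gamma/8$. If $f$ has rank at most $R$ across every cut, then $\xi$ has rank at most $R^2$ across every cut.
\item[(2)] $\Gamma_f(f)\ge Q(f)^5$.
\item[(3)] If $f$ has rank at most $R$ across every cut, then $\Gamma_f(g)\ge|\ip{g}{f}|^8/R^{10}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $\hat f=f/\|f\|$, so that $Q(\hat f)\ge\delta/\|f\|^4$. Apply parts (2) and (1) of Lemma~\ref{lem:main} to $\hat f$, with $g=\hat f$ and $\gamma=\delta^5/\|f\|^{20}\ge\delta^5$. We obtain $\phi$ and
\[
    m\le\lceil66+110\log(1/\delta)\rceil\le110\log(2/\delta)
\]
with $\|P^\phi_{\le m}\hat f\|^2\ge\gamma/8$. Multiplying by $\|f\|^2$ gives the claim.
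\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the general statement; the first is the case $p=1$. Let $\delta=p(\eps/2)^4/R$. If $\|g\|=1$ and $Q(g)\ge\delta$, then Theorem~\ref{thm:inverse} and Lemma~\ref{lem:layers} give
\[
    \delta^5/8\le\ip{g}{P^\phi_{\le m}g}\le\|g\|_\sigma\cdot2(e^3nq)^{55\log(2/\delta)} .
\]
So there is $W\le(2nq)^{C\log(2/\delta)}$ such that every $g$ with $\|g\|=1$ and $\|g\|_\sigma\le1/W$ has $Q(g)<\delta$.

Fix such a $g$. For a cut $S$, let $f_S$ be the truncation of Eq.~\eqref{eq:svd} to $R$ terms. Then $\|f_S\|\le1$ and $\|f-f_S\|=d_R(f,S)$. Let $E$ be the projection onto the span of the at most $R$ vectors $a_j$ that appear in $f_S$. By Cauchy--Schwarz,
\[
    |\ip{g}{f_S}|^2\le\|Eg\|^2=\tr E\rho_S(g)\le\left(R\tr\rho_S(g)^2\right)^{1/2}.
\]
Thus $|\ip{g}{f}|\le d_R(f,S)+(R\tr\rho_S(g)^2)^{1/4}$. Over the given family of cuts, the average of $\tr\rho_S(g)^2$ is at most $Q(g)/p$. By Jensen's inequality,
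\[
    |\ip{g}{f}|\le\eps_0+(RQ(g)/p)^{1/4}\le\eps_0+\eps/2 .
\]
Now apply Lemma~\ref{lem:dual} with $\eps/2$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
A recurrent network of width $R$ has rank at most $R$ across every prefix of its ordering. A prefix of a uniform ordering, with an independent $\mathrm{Binomial}(n,1/2)$ length, is a uniform cut. Hence $d_R(f,S)\le\eps_0$ for at least a fraction $p$ of all cuts, and Theorem~\ref{thm:main} applies. A deep network has rank at most $R$ across the cut at its root, which is the prefix of length $\lfloor n/2\rfloor$. Cuts of this size make up at least a fraction $1/(n+1)$ of all cuts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose $\|g\|=1$ and $|\ip{g}{f}|>\eps/2$. Apply parts (3) and (1) of Lemma~\ref{lem:main} with $\gamma=(\eps/2)^8/R^{10}$, and then Lemma~\ref{lem:layers} with $r=R^2$. This gives
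\[
    (\gamma/8)^{1/2}\le|\ip{g}{P^\phi_{\le m}\xi}|\le\|g\|_\sigma\cdot2(e^3R^2)^{m/2},
    \qquad m\le C\log(2R/\eps).
\]
So the hypothesis of Lemma~\ref{lem:dual} holds with $\eta=\eps/2$ and $W=(2R)^{C\log(2R/\eps)}$, which proves the first claim. For the second, take $g=f$ and $\eps=1/2$ in the last display.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Take $H_i=L^2(\mu_i)$, and let $\phi$ be given by Theorem~\ref{thm:inverse}. Then
\[
    \Lambda:=\ip{f}{2^{-N_\phi}f}\ge2^{-m}\delta^5/8\ge(\delta/2)^{115}.
\]
Let $d_i=1-\|\phi_i\|_1^2\ge0$ and $\Delta=\sum_id_i$. Since $|f|\le1$, the contraction of $f$ against $\phi_S$ is bounded pointwise by $\prod_{i\in S}\|\phi_i\|_1$. By Eq.~\eqref{eq:noise},
\[
    \Lambda\le\E_S\prod_{i\in S}(1-d_i)=\prod_i(1-d_i/2)\le e^{-\Delta/2}.
\]
Let $\phi_i'=\phi_i/|\phi_i|$, with value $1$ where $\phi_i$ vanishes, and let $n_i'=1-\proj{\phi_i'}$. Since $\ip{\phi_i'}{\phi_i}=\|\phi_i\|_1$, the operator $n_i-n_i'$ has norm $\sqrt{d_i}$. So $\|n_i'v\|\le\|n_iv\|+\sqrt{d_i}\|v\|$ for all $v$, which gives $n_i'\preceq2n_i+2d_i$. Therefore
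\[
    1-\frac{n_i}{2}\preceq1-\frac{n_i'}{4}+\frac{d_i}{2}
    \preceq\left(1+\frac{2d_i}{3}\right)\left(1-\frac{n_i'}{4}\right).
\]
Taking the tensor product, $2^{-N_\phi}\preceq e^{2\Delta/3}(3/4)^{N_{\phi'}}$. Hence $\ip{f}{(3/4)^{N_{\phi'}}f}\ge\Lambda^{7/3}$. For some $m'\le C\log(2/\delta)$ we conclude that
\[
    \|P^{\phi'}_{\le m'}f\|^2\ge\Lambda^{7/3}-(3/4)^{m'}\ge\Lambda^{7/3}/2 .
\]
As $|\phi'|\equiv1$, the normalization of $P^{\phi'}_{\le m'}f$ has the form $L\phi'$, where $\|L\|=1$ and $L$ has ordinary degree at most $m'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
By Theorem~\ref{thm:main} and the bound $\sep_R(f)\le\err_R(f)$, it suffices to estimate $\sep_R(f)$ to within $\eps$. For a cut $S$, sample $\ell$ values of $x_S$ and $\ell$ values of $x_\Sc$, and query $f$ on all $\ell^2$ pairs. Let $\hat d$ be the value of $d_R(f,S)$ under the product of the two empirical distributions. It is computed from the singular values of an $\ell\times\ell$ matrix.

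The rows $v=f(x_S,\cdot)$ are vectors of norm at most $1$. The operator $\Sigma=\E\proj{v}$ has nonzero eigenvalues $s_j^2$, so
\[
    d_R(f,S)^2=\tr\Sigma-\max_E\tr E\Sigma,
\]
where $E$ ranges over projections of rank at most $R$. Replace the distribution of $x_S$ by the empirical one. The expected change in $\tr\Sigma$ is at most $\ell^{-1/2}$, and so is the expected change in $\Sigma$ in Frobenius norm. Thus $d_R(f,S)^2$ changes by at most $(1+\sqrt R)/\sqrt\ell$ in expectation. Given the sampled rows, the same argument applies to the columns. Hence
\[
    \E|\hat d-d_R(f,S)|\le\left(\E|\hat d^{\,2}-d_R(f,S)^2|\right)^{1/2}\le2(R/\ell)^{1/4}.
\]
Let $\tau$ be the average of $\hat d$ over $J$ independent cuts. Then $\E|\tau-\sep_R(f)|\le2(R/\ell)^{1/4}+J^{-1/2}$. This is at most $\eps/3$ for some $\ell=O(R/\eps^4)$ and $J=O(1/\eps^2)$, and Markov's inequality completes the proof.
\end{proof}

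\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:main-lemma}

For $\psi\in H_S$ with $\|\psi\|=1$, define
\[
    \omega(\psi)=\ip{\psi\otimes\psi}{2^{A_S}(\psi\otimes\psi)}\ge1 .
\]
We first show that $\omega$ is rarely large under $\nu_S$, and then that $\omega$ controls the degree.

\begin{lemma}\label{lem:moment}
We have $\E_S\int\omega(\psi)\,d\nu_S(\psi)=1$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:nu}, the left side is the expectation of the operator $\E_S[2^{A_S}\Pi_\Sc]$ in the vector $f\otimes f$. Since $2^{1-\Pi_i}=2-\Pi_i$, this operator is
\[
    \prod_i\left(\frac{2-\Pi_i}{2}+\frac{\Pi_i}{2}\right)=1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:concentration}
For every $\psi\in H_S$ with $\|\psi\|=1$, there is a product unit $\phi$ on the coordinates in $S$ such that
\[
    \ip{\psi}{(5/4)^{N_\phi}\psi}\le\omega(\psi)^3 .
\]
\end{lemma}
\begin{proof}
Let $\phi_i$ be a top eigenvector of $\rho_i=\rho_{\{i\}}(\psi)$, with eigenvalue $\lambda_i$. Since $\tr\rho_i=1$, we have $\tr\rho_i^2\le\lambda_i$. By Eq.~\eqref{eq:swap} and Jensen's inequality,
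\[
    \ip{\psi}{N_\phi\psi}=\sum_i(1-\lambda_i)\le\sum_i(1-\tr\rho_i^2)
    =2\ip{\psi\otimes\psi}{A_S(\psi\otimes\psi)}\le2\log\omega(\psi).
\]
A second application of Jensen's inequality gives
\begin{equation}\label{eq:lowtail}
    \ip{\psi}{2^{-N_\phi}\psi}\ge\omega(\psi)^{-2}.
\end{equation}

Next we claim that, on $H_i\otimes H_i$,
\begin{equation}\label{eq:site}
    (5/4)^{n_i}\otimes(1/2)^{n_i}\preceq2^{1-\Pi_i}=\frac{3-X_i}{2}.
\end{equation}
Both sides preserve each of the following three subspaces, which together span $H_i\otimes H_i$. On the span of $\phi_i\otimes\phi_i$, both sides equal $1$. On $\phi_i^\perp\otimes\phi_i^\perp$, the left side is $5/8$ and the right side is at least $1$. The remaining subspace $(\phi_i^\perp\otimes\phi_i)\oplus(\phi_i\otimes\phi_i^\perp)$ consists of two copies of $\phi_i^\perp$, which $X_i$ exchanges. There the right side minus the left side is
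\[
    \begin{pmatrix}3/2&-1/2\\-1/2&3/2\end{pmatrix}
    -\begin{pmatrix}5/4&0\\0&1/2\end{pmatrix}
    =\begin{pmatrix}1/4&-1/2\\-1/2&1\end{pmatrix}\succeq0 .
\]
This proves Eq.~\eqref{eq:site}. Take its tensor product over $i\in S$ and evaluate at $\psi\otimes\psi$. We get
\[
    \ip{\psi}{(5/4)^{N_\phi}\psi}\,\ip{\psi}{2^{-N_\phi}\psi}\le\omega(\psi),
\]
and the lemma follows from Eq.~\eqref{eq:lowtail}.
\end{proof}

For the lower bounds on $\Gamma_f$ we need a formula for $\sigma_S$. Define the positive semidefinite operator
\[
    M_S=\E_{T\subseteq S}\,\rho_T(f)\qquad\text{on }H_S .
\]
By Eq.~\eqref{eq:swap}, $M_S$ is obtained from $\Pi_S$ by taking the expectation in $f$ on the second copy. For $w\in H_S$, let $f_w=(\langle w|\otimes1)f\in H_\Sc$. Taking $Y=\proj{w}\otimes1$ in Eq.~\eqref{eq:nu} gives
\begin{equation}\label{eq:sigma}
    \ip{w}{\sigma_Sw}=\ip{f_w}{M_\Sc f_w}.
\end{equation}
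In the notation of Eq.~\eqref{eq:svd}, $f_w=\sum_js_j\ip{w}{a_j}b_j$. Polarizing Eq.~\eqref{eq:sigma}, and doing the same with $S$ and $\Sc$ exchanged, we obtain
\begin{equation}\label{eq:entries}
    \ip{a_k}{\sigma_Sa_j}=s_js_k\ip{b_j}{M_\Sc b_k},
    \qquad
    \ip{b_k}{\sigma_\Sc b_j}=s_js_k\ip{a_j}{M_Sa_k}.
\end{equation}

\begin{lemma}\label{lem:glue}
Let $M=M_{[n]}$ and $u=Mf$. Then $\Gamma_f(f)\ge Q(u)$.
\end{lemma}
\begin{proof}
Let $h_S=\rho_S(f)f=\sum_js_j^3\,a_j\otimes b_j$, so that $\E_Sh_S=u$. By Eq.~\eqref{eq:entries},
\[
    \ip{f}{(\sigma_S\otimes\sigma_\Sc)f}
    =\sum_{j,k}s_j^3s_k^3\ip{a_j}{M_Sa_k}\ip{b_j}{M_\Sc b_k}
    =\ip{h_S}{(M_S\otimes M_\Sc)h_S}.
\]
We rewrite this on three copies of $H$, numbered $0,1,2$. Superscripts indicate the copies on which an operator acts. Taking the expectation in $f$ on copies $1$ and $2$ turns $\Pi_S^{01}\Pi_\Sc^{02}$ into $M_S\otimes M_\Sc$. The operator $\Pi_S^{01}\Pi_\Sc^{02}$ is an orthogonal projection, because its two factors act on disjoint coordinates. Hence
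\[
    \ip{h_S}{(M_S\otimes M_\Sc)h_S}=\|\Pi_S^{01}\Pi_\Sc^{02}(h_S\otimes f\otimes f)\|^2 .
\]
Let $\Theta_i$ be the projection onto the vectors invariant under all six permutations of the three copies of $H_i$, and let $\Theta=\prod_i\Theta_i$. Then $\Theta\preceq\Pi_S^{01}\Pi_\Sc^{02}$ for every $S$, and $\Theta$ does not depend on $S$. By convexity of the squared norm,
\begin{equation}\label{eq:three}
    \Gamma_f(f)\ge\E_S\|\Theta(h_S\otimes f\otimes f)\|^2\ge\|\Theta(u\otimes f\otimes f)\|^2 .
\end{equation}

Let $F=\Pi_{[n]}(f\otimes f)$, placed on copies $1$ and $2$. We have $\Theta_i=\frac13(1+X_i^{01}+X_i^{02})\Pi_i^{12}$ and $X_i^{02}=X_i^{12}X_i^{01}X_i^{12}$, so
\[
    \Theta_i=\Pi_i^{12}\,\frac{1+2X_i^{01}}{3}\,\Pi_i^{12}.
\]
Write $T\sim\theta$ for a random set that contains each coordinate independently with probability $\theta$. Let $\tau_T$ be the marginal of $F$ on the coordinates $T$ of copy $1$. Then
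\[
    \|\Theta(u\otimes f\otimes f)\|^2
    =\E_{T\sim2/3}\ip{u\otimes F}{X_T^{01}(u\otimes F)}
    =\E_{T\sim2/3}\tr\rho_T(u)\tau_T .
\]
By Eq.~\eqref{eq:swap}, $u=(1\otimes\langle f|)F$. Since $\|f\|=1$, this implies $\proj{u}\preceq\tau_{[n]}$. Taking partial traces, $\rho_T(u)\preceq\tau_T$ for every $T$. So the last display is at least
\[
    \E_{T\sim2/3}\tr\rho_T(u)^2
    =\E_{T\sim1/3}\tr\rho_T(u)^2
    =\Big\langle u\otimes u,\ \prod_i\frac{2+X_i}{3}\,(u\otimes u)\Big\rangle,
\]
where the first equality replaces $T$ by its complement. Finally, $(2+X_i)/3\succeq\Pi_i$, so this is at least $Q(u)$ by Eq.~\eqref{eq:Qop}. Together with Eq.~\eqref{eq:three}, this proves the lemma.
\end{proof}

We now put these estimates together.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
(1) Call $\psi$ \emph{bad} if $\omega(\psi)>4/\gamma$. By Lemma~\ref{lem:moment}, $\E_S\nu_S(\text{bad})\le\gamma/4$. The same holds for $\nu_\Sc$, since $\Sc$ is also a uniform cut. In Eq.~\eqref{eq:Gamma} the integrand is at most $1$ and both measures have mass at most $1$. So the pairs in which $\psi$ or $\chi$ is bad contribute at most $\gamma/2$. Hence there are a cut $S$ and normalized contractions $\psi\in H_S$ and $\chi\in H_\Sc$ of $f$, neither of them bad, such that $\xi=\psi\otimes\chi$ satisfies $|\ip{g}{\xi}|^2\ge\gamma/2$.

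Apply Lemma~\ref{lem:concentration} to $\psi$ and to $\chi$, and let $\phi$ be the product of the two resulting units. Then $\ip{\xi}{(5/4)^{N_\phi}\xi}\le(4/\gamma)^6$. Since $22\log(5/4)>7$,
\[
    \|\xi-P^\phi_{\le m}\xi\|^2\le(4/\gamma)^6(4/5)^m\le(4/\gamma)^6(\gamma/8)^7\le\gamma/8 .
\]
Therefore $|\ip{g}{P^\phi_{\le m}\xi}|\ge\sqrt{\gamma/2}-\sqrt{\gamma/8}=\sqrt{\gamma/8}$.

For any cut $T$, the rank of $\psi$ across $T\cap S$ is at most the rank of $f$ across $T\cap S$, because $\psi$ is obtained from $f$ by a linear map on the other side of that cut. The same holds for $\chi$ and $T\cap\Sc$. The rank of $\xi$ across $T$ is the product of these two ranks.

(2) Let $u=Mf$. We have $M\succeq0$ and $\ip{f}{Mf}=Q(f)$. By Jensen's inequality for the spectral measure of $M$, and then Cauchy--Schwarz,
\[
    Q(f)^3\le\ip{f}{M^3f}=\ip{u}{Mu}=\E_T\tr\rho_T(u)\rho_T(f)\le\sqrt{Q(u)Q(f)} .
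\]
So $Q(u)\ge Q(f)^5$, and Lemma~\ref{lem:glue} gives the claim.

(3) Let $T$ be any cut, and expand $f$ across $T$ as in Eq.~\eqref{eq:svd}. There are at most $R$ terms, so for every $z\in H$,
\[
    |\ip{z}{f}|^2\le R\sum_js_j^2|\ip{z}{a_j\otimes b_j}|^2\le R\ip{z}{\rho_T(f)z}.
\]
Now fix $S$ and $T\subseteq\Sc$. Take $z=v\otimes v'$ with $v\in H_S$, $\|v\|=1$ and $v'\in H_\Sc$. The right side does not depend on $v$, and the maximum of the left side over $v$ is $\ip{v'}{\rho_\Sc(f)v'}$. Thus $\rho_\Sc(f)\preceq R\rho_T(f)$ on $H_\Sc$. Averaging over $T$ gives $M_\Sc\succeq\rho_\Sc(f)/R$. By Eq.~\eqref{eq:sigma},
\[
    \ip{w}{\sigma_Sw}\ge\frac1R\ip{f_w}{\rho_\Sc(f)f_w}=\frac1R\ip{w}{\rho_S(f)^2w}.
\]
The same bound holds for $\Sc$. Expand $f$ across $S$, and let $g_j=|\ip{g}{a_j\otimes b_j}|\le1$. Then
\[
    \ip{g}{(\sigma_S\otimes\sigma_\Sc)g}\ge R^{-2}\sum_js_j^8g_j^2\ge R^{-2}\max_j(s_jg_j)^8 .
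\]
Since $\sum_js_jg_j\ge|\ip{g}{f}|$ and there are at most $R$ terms, this is at least $|\ip{g}{f}|^8/R^{10}$ for every $S$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $e_0,\dots,e_{q-1}$ be an orthonormal basis of each $H_i$. The first example is built from matched pairs of inputs. One particular cut separates every pair, but a random cut leaves a given pair together with constant probability.

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(1) and (2)]
Divide the inputs into $m$ blocks, each made of $t$ pairs $(j,j')$. Let $D=t(q-1)\ge nq/(4m)$. Within a block, for a pair $(j,j')$ and $1\le a<q$, let $v_{j,a}$ be the basis vector with $e_a$ at $j$ and $j'$, and $e_0$ elsewhere. Set
\[
    f=\Big(D^{-1/2}\sum_{j,a}v_{j,a}\Big)^{\otimes m}.
\]
Across the cut that separates primed from unprimed inputs, $f$ has $D^m$ singular values, all equal to $D^{-m/2}$. Therefore
\begin{equation}\label{eq:hard}
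    \err_k(f)^2\ge1-k/D^m
    \qquad\text{and}\qquad
    \|f\|_\sigma\le D^{-m/2}.
\end{equation}

Let $\phi=e_0^{\otimes n}$, so that $N_\phi f=2mf$. For a cut $S$, the vector $\proj{\phi_S}f$ is an orthogonal projection of $f$ and has rank at most one across $S$. By Eq.~\eqref{eq:noise}, its expected squared norm is $4^{-m}=4\eps$. So $\sep_1(f)\le\sqrt{1-4\eps}\le1-2\eps$. By Eq.~\eqref{eq:hard}, a network of size $k$ and error at most $1-\eps$ satisfies
\[
    k\ge\left(1-(1-\eps)^2\right)D^m\ge\eps D^m=\frac14(D/4)^m .
\]
This proves (1).

Proposition~\ref{prop:easy} gives $Q(f)\ge16^{-m}$. For any product unit $\phi'$, Lemma~\ref{lem:layers} and Eq.~\eqref{eq:hard} give
\[
    \|P^{\phi'}_{\le m-1}f\|^2\le\|f\|_\sigma\|P^{\phi'}_{\le m-1}f\|_*\le2D^{-m/2}(e^3nq)^{(m-1)/2}.
\]
For fixed $m$ and $t$, this is $O(q^{-1/2})$, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(3)]
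Let $f=(n!)^{-1/2}\sum_\pi\mathrm{sgn}(\pi)\,e_{\pi(0)}\otimes\cdots\otimes e_{\pi(n-1)}$, where $\pi$ ranges over the permutations of $\{0,\dots,n-1\}$. It is antisymmetric in the coordinates of $S$, so its rank across $S$ is at most $\binom{n}{|S|}\le2^n$. By Hadamard's inequality, $\|f\|_\sigma\le(n!)^{-1/2}$. If $\|f-h\|\le1/2$, then $|\ip{f}{h}|\ge1/2$, and so $\|h\|_*\ge\sqrt{n!}/2=R^{\Omega(\log\log R)}$.
\end{proof}

\section{Discussion}

We have shown that, under any product distribution, the singular values of a function across a random cut determine how well shallow sum-product networks approximate it, up to a quasi-polynomial change in size. Every exponential lower bound for approximation by these networks therefore has a counterpart, with a smaller exponent, that is proved by the rank method.

Our bounds are tight in their dependence on the accuracy, but not in their dependence on the rank. At constant error, the weight needed in Theorem~\ref{thm:exact} lies between $R^{\Omega(\log\log R)}$ and $R^{O(\log R)}$, and we do not know which end is correct. Our proof shows that a good network exists, and does not give an efficient way to find it from samples or queries. It would also be interesting to prove a similar characterization in the uniform norm, or for dependent inputs.

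\end{document}
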